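# On the optimal convergence rate of Student $t$ importance sampling with randomized quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study importance sampling (IS) for Gaussian integrals in a fixed dimension $d$ with the proposal $\mu+Lx$, where $x$ has independent $t_\nu$ components. Zheng, Wang and Wang gave an error bound for randomly shifted lattice rules that approaches $O(N^{-1})$ as $\nu\to\infty$. We determine how far it can be improved for analytic integrands of growth $\exp(|z|^\beta)$, $\beta<2$. Among all linear rules whose $N$ nodes each follow the proposal and whose weights satisfy a mild stability bound, the optimal worst-case error is $\exp(-\Theta(N^{2/\kappa}))$. For integrands analytic in a product of strips, $\kappa=d(\nu+3)$, and the usual lattice estimator is optimal. For a product of sectors, $\kappa=d(\nu+3)-\tau(L)$, where $\tau(L)$ is the least number of columns of $L^{-1}$ whose supports cover all rows. This rate is attained by the usual estimator for diagonal $L$ and by reweighted rules for every $L$. The optimal exponent therefore decreases with $\nu$. On the sector class, for $d=8,16,32,\dots$, it ranks the standard construction of Brownian motion above the Brownian bridge, and the bridge above principal components.

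**Key words.** Importance sampling, quasi-Monte Carlo, lattice rules, lower bounds

## 1. Introduction

Monte Carlo (MC) integration with $N$ samples has a root mean square error (RMSE) of order $N^{-1/2}$. Randomized quasi-Monte Carlo (RQMC) keeps the marginal law of each sample and couples the samples to reduce the error. For Gaussian integrals, its performance depends on the importance sampling (IS) density that carries the problem to the unit cube.

Zheng, Wang and Wang [18] analyzed this dependence for randomly shifted lattice rules, in the framework of [7, 8]. They considered optimal drift IS (ODIS), Laplace IS (LapIS), and a proposal $\mu+Lx$ with independent $t_\nu$ components. For the last one they state the RMSE bound

$$O\big(N^{-1+(2\lambda+1)/(2\nu)+\delta}\big),\qquad \lambda>1,\quad \nu>2\lambda+1,\quad\delta>0 \tag{1.1}$$

[18, Theorem 3.8]. This rate improves as $\nu$ grows and does not involve $L$. Their examples are a generalized linear mixed model and a bond price. For the bond price they leave the study of other path constructions open.

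Other algebraic rates are known. For scrambled nets with $t$ proposals, He, Zheng and Wang [4] obtained $O(N^{-1+\delta})$, and Ouyang, Wang and He [9] obtained $O(N^{-3/2+\delta})$. Cui, Dick and Pillichshammer [2] studied second order polynomial lattice rules. The Möbius transformation of Suzuki, Hyvönen and Karvonen [14] is the case $\nu=1$ with diagonal $L$. With it, Kazashi, Suzuki and Goda [6] reached the optimal rate in Gaussian Sobolev spaces of every finite order.

For analytic integrands, stretched exponential upper bounds for transformed trapezoidal rules in one variable go back to Iri, Moriguti and Takasawa [5]. Potts and Weidensager [12] study related rules with polynomially decaying densities for Fourier integrals. Periodic analytic functions of several variables are treated in [3]. We know of no earlier work that determines the optimal rate for $t$-distributed nodes on analytic integrands.

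We find this rate for two classes of analytic integrands in fixed dimension. It is $\exp(-\Theta(N^{2/\kappa}))$, where

$$\kappa=d(\nu+3)-\theta\,\tau(L). \tag{1.2}$$

Here $\theta=0$ for analyticity in strips, $\theta=1$ for analyticity in sectors, and $\tau(L)$ is the set cover number of the zero pattern of $L^{-1}$. Both examples of [18] lie in the strip class, and the bond price lies in the sector class.

The lower bound allows any coupling of the nodes and any weights of total size $\exp(O(N^{2/\kappa}))$. For lattice rules, one integrand realizes it for all large $N$ and all generating vectors. The estimator of [18] attains the rate when $\theta=0$ or $L$ is diagonal. In the remaining case we attain it with different weights.

The proofs show where (1.2) comes from. An error of $e^{-R^2}$ requires about $R^{2d}$ nodes in each box within distance $R$ of the origin whose sides match the local width of analyticity. The least likely of these boxes has proposal probability about $R^{\theta\tau(L)-d(\nu+1)}$.

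Section 2 fixes the setting. Section 3 proves the upper and lower bounds, and Section 4 applies them to the two examples. Section 5 concludes, and the appendix proves two auxiliary lemmas.

## 2. Preliminaries

Throughout, $c,C,C_1,\dots$ are positive constants. They may depend on $d$, the Gaussian measure, the proposal and other fixed parameters, but not on $N$ or on the radius $R$ used in the proofs.

### 2.1. Randomly shifted lattice rules

For a generating vector $g\in\{0,\dots,N-1\}^d$ and a uniform shift $\Delta\in[0,1)^d$, put $u_i=\{ig/N+\Delta\}$, $i=1,\dots,N$. The dual lattice and its minimal length are

$$g^\perp=\{h\in\mathbb Z^d:h\cdot g\equiv0 \bmod N\},\qquad \varrho(g)=\min_{0\ne h\in g^\perp}|h|_\infty .$$

If $f$ is continuous and periodic with summable Fourier coefficients, then [13]

$$\frac1N\sum_{i=1}^Nf(u_i)-\int_{[0,1]^d}f(u)\,du=\sum_{0\ne h\in g^\perp}\hat f(h)e^{2\pi\mathrm i h\cdot\Delta}. \tag{2.1}$$

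### 2.2. Importance sampling

Let $p$ be the density of $N(\mu_0,\Sigma_0)$ with $\Sigma_0$ positive definite. We want to compute

$$I(G)=\int_{\mathbb R^d}G(z)p(z)\,dz .$$

For $\nu>0$, let $\phi(x)=c_\nu(1+x^2/\nu)^{-(\nu+1)/2}$ and $T$ be the density and distribution function of $t_\nu$. Fix $\mu\in\mathbb R^d$ and an invertible real matrix $L$, and write $M=L^{-1}$. The map $Z(u)=\mu+LT^{-1}(u)$, with $T^{-1}$ applied componentwise, sends the uniform law to the density

$$q(z)=|\det M|\prod_{i=1}^d\phi\big((M(z-\mu))_i\big).$$

The estimator of [18, Section 3.3] is

$$\hat I_N(G)=\frac1N\sum_{i=1}^N f(u_i),\qquad f=(Gp/q)\circ Z, \tag{2.2}$$

where we set $f=0$ on the boundary of the cube.

Our results allow any $\mu$ and $L$. The ODIS choice takes $\mu$ to be the mode $z_\star$ of $Gp$ and $LL^T=\Sigma_0$. The LapIS choice takes the same center and $LL^T=(-\nabla^2\log(Gp)(z_\star))^{-1}$.

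### 2.3. Function spaces

Fix $a>0$ and $0<\beta<2$. For $\theta\in\{0,1\}$, let

$$\Omega_\theta=\{z\in\mathbb C^d:|\operatorname{Im}z_j|<a(1+|\operatorname{Re}z_j|)^\theta\text{ for all }j\}.$$

The space $\mathcal A_\theta$ consists of the functions that are holomorphic on $\Omega_\theta$, real on $\mathbb R^d$, and satisfy

$$\|G\|=\sup_{z\in\Omega_\theta}|G(z)|\exp(-|\operatorname{Re}z|^\beta)<\infty .$$

This is a complex counterpart of the growth assumption in [18]. We call $\mathcal A_0$ the *strip class* and $\mathcal A_1\subset\mathcal A_0$ the *sector class*.

The component-by-component (CBC) vectors in [18] are built for a different space, with weight function $\psi(x)\propto(1+|x|)^{-\lambda}$, where $\nu>2\lambda+1$, and fixed positive coordinate weights $\gamma_{\mathfrak u}$. We need two facts about its shift-averaged worst-case error $e^{sa}_N(g)$; see [7, 8] and [18, Lemma 3.1 and Section 3.3].

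First, $e_N^{sa}(g)^2$ is a sum of nonnegative terms. For each $0\ne h\in g^\perp$ with support $\mathfrak u$, one of these terms is $\gamma_{\mathfrak u}\prod_{j\in\mathfrak u}\hat\omega(h_j)$, where

$$\hat\omega(k)=\frac1{\pi^2k^2}\int_0^1\frac{\sin^2(\pi ku)}{(\psi^2\phi)(T^{-1}(u))}\,du. \tag{2.3}$$

Second, for every $\delta>0$ the CBC vector satisfies

$$e_N^{sa}(g)\le C_\delta N^{-r+\delta},\qquad r=1-\frac{2\lambda+1}{2\nu}. \tag{2.4}$$

## 3. Main results

### 3.1. Estimators and the cover number

A *$t$-rule* with $N$ nodes is an estimator

$$Q(G)=\sum_{i=1}^Nw_iG(z_i),$$

where the nodes and the real weights are random, do not depend on $G$, and each $z_i$ has density $q$. Their joint law is otherwise arbitrary.

For $S\subset\{1,\dots,d\}$, put $\Gamma(S)=\{i:M_{ij}\ne0\text{ for some }j\in S\}$. We call $S$ a *cover* if $\Gamma(S)=\{1,\dots,d\}$, and we let $\tau=\tau(L)$ be the least size of a cover. Define $\kappa$ by (1.2).

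A $t$-rule is *$K$-stable* if, almost surely,

$$\sum_{i=1}^N|w_i|\le\exp(KN^{2/\kappa}). \tag{3.1}$$

This is a weak restriction. The weights of (2.2) are positive and sum to at most $\sup p/q<\infty$. The same holds if the lattice is replaced by any points with uniform marginals, such as a scrambled net of any order. Self-normalized IS is also covered.

### 3.2. Error bound for the lattice estimator

If $\theta=0$ or $L$ is diagonal, then $\kappa=d(\nu+3-\theta)$. In these cases the classical contour shift, as in [5], gives the required Fourier decay.

**Lemma 3.1.** *Suppose that $\theta=0$ or that $L$ is diagonal. For $G\in\mathcal A_\theta$ and $0\ne h\in\mathbb Z^d$,*

$$|\hat f(h)|\le C\|G\|\exp\big(-c|h|_\infty^{2/(\nu+3-\theta)}\big).$$

*Proof.* With $F(x)=|\det L|\,(Gp)(\mu+Lx)$ we have

$$\hat f(h)=\int_{\mathbb R^d}F(x)\exp\Big(-2\pi\mathrm i\sum_kh_kT(x_k)\Big)dx .$$

Choose $j$ with $|h_j|=|h|_\infty=:H$. Put $s=\operatorname{sign}h_j$ and $\ell(t)=(1+|t|)^\theta$.

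For real $t$ and $|y|\le b\ell(t)$ with $0<b\le1$,

$$\frac{\nu+(t+\mathrm iy)^2}{\nu+t^2}=1+O(b)$$

uniformly. For small $b$, the functions $\phi$ and $T$ therefore extend holomorphically to this region, and $\operatorname{Re}\phi(t+\mathrm iy)\ge\phi(t)/2$ there. Integrating $T'=\phi$ along a vertical segment gives

$$\big|\exp(-2\pi\mathrm ih_jT(t-\mathrm isy))\big|\le\exp(-\pi Hy\phi(t)),\qquad0\le y\le b\ell(t). \tag{3.2}$$

Replace $x_j$ by $x_j-\mathrm isy$ with $0\le y\le b\ell(x_j)$. For small $b$, the point $z=\mu+Lx$ stays in $\Omega_\theta$. If $\theta=0$, this holds because $|\operatorname{Im}z|\le Cb$. If $L$ is diagonal, only $z_j$ moves, and $1+|x_j|\le C(1+|\operatorname{Re}z_j|)$. Moreover,

$$|p(z)|=p(\operatorname{Re}z)\exp\big(\tfrac12(\operatorname{Im}z)^T\Sigma_0^{-1}\operatorname{Im}z\big),\qquad|\operatorname{Im}z|\le Cb(1+|x|).$$

Since $\beta<2$, a further reduction of $b$ gives $|F|\le C\|G\|e^{-c|x|^2}$ throughout the deformation.

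By Cauchy's theorem we may move the $x_j$ contour to $y=b\ell(x_j)$. Then (3.2) yields

$$|\hat f(h)|\le C\|G\|\int_{\mathbb R^d}\exp\big(-c|x|^2-cH(1+|x_j|)^{-(\nu+1-\theta)}\big)dx. \tag{3.3}$$

For every $X\ge1$ we have $X^2+HX^{-(\nu+1-\theta)}\ge H^{2/(\nu+3-\theta)}$, as one sees by comparing $X$ with $H^{1/(\nu+3-\theta)}$. Apply this with $X=1+|x_j|$, and keep half of the Gaussian exponent for integrability. ∎

**Theorem 3.2.** *Suppose that $\theta=0$ or that $L$ is diagonal. For every $G\in\mathcal A_\theta$, every $N$ and $g$, and every shift,*

$$|\hat I_N(G)-I(G)|\le C\|G\|\exp\big(-c\varrho(g)^{2/(\nu+3-\theta)}\big). \tag{3.4}$$

*In particular:*

1. *For $g=(1,m,\dots,m^{d-1})$ with $m=\lfloor N^{1/d}\rfloor$, the error is at most $C\|G\|\exp(-cN^{2/\kappa})$.*
2. *If $\nu>2\lambda+1$, the CBC vector of Section 2.3 gives an error of at most $C\|G\|\exp(-c_\delta N^{2/\kappa-\delta})$ for every $\delta>0$.*

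*Proof.* The function $f$ tends to zero at the boundary of the cube, so it is continuous and periodic. Summing Lemma 3.1 over $|h|_\infty\ge\varrho(g)$ in (2.1) gives (3.4).

For the first vector, $0<|h|_\infty<m$ implies $0<|h\cdot g|\le m^d-1<N$. Hence $\varrho(g)\ge m$.

For the CBC vector, restrict (2.3) to $1/(4|k|)\le u\le1/(2|k|)$. There $1+|T^{-1}(u)|\ge c|k|^{1/\nu}$, so $\hat\omega(k)\ge c|k|^{-2r}$. Every $0\ne h\in g^\perp$ thus satisfies $c|h|_\infty^{-2rd}\le e_N^{sa}(g)^2$. By (2.4), $\varrho(g)^d\ge c_\delta N^{1-\delta/r}$, and $\delta$ is arbitrary. ∎

### 3.3. Lower bound for all stable rules

We construct the hard integrand as a small perturbation of a given one.

**Assumption 3.3 (Base integrand).** The function $G_0\in\mathcal A_\theta$ is positive and bounded on $\mathbb R^d$, and $\log G_0(z)\ge-C(1+|z|^2)$ for real $z$ with $\max_jz_j\le1$.

The constant $G_0=1$ qualifies, and so do both examples of Section 4.

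The next lemma uses the familiar device of squaring a polynomial that vanishes at the nodes. We localize it to a box that the proposal rarely visits. A stability hypothesis also appears in the impossibility theorem of Platte, Trefethen and Kuijlaars [11].

**Lemma 3.4.** *Let Assumption 3.3 hold, and fix $K>0$ and $z_\star\in\mathbb R^d$. For every large integer $R$ there is a set $\mathcal E_R$ of at most $CR^{2d}$ functions with the following properties.*

*Each $e\in\mathcal E_R$ is holomorphic with $|e|\le1$ on $\Omega_\theta$, is real on $\mathbb R^d$, and vanishes at $z_\star$ together with its first two derivatives. Every $K$-stable $t$-rule with $N\le R^\kappa$ nodes satisfies*

$$\mathbb P\Big(\max_{e\in\mathcal E_R}|Q(G_0e)-I(G_0e)|\ge \exp(-C_1R^2)\Big)\ge\frac78. \tag{3.5}$$

*Proof.* **Step 1: a box with few nodes.** Let $S$ be a cover of size $\tau$. No row of $M$ vanishes on $S$. We can therefore choose $v\in\mathbb R^d$ with $v_j<0$ on $S$, $v_j=0$ off $S$, and $(Mv)_i\ne0$ for all $i$. Introduce the coordinates

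$$t_j=\frac{z_j-Rv_j}{R^\theta}\quad(j\in S),\qquad t_j=z_j\quad(j\notin S),$$

and let $E=\{z\in\mathbb R^d:|t|_\infty\le\delta\}$.

Fix $\delta\in(0,1)$ small enough that, for all large $R$ and $z\in E$,

$$|(M(z-\mu))_i|\ge cR\ \text{ for all }i,\qquad z_j\le-cR\ \text{ for }j\in S.$$

The volume of $E$ is $(2\delta)^dR^{\theta\tau}$, so

$$\int_Eq\le CR^{\theta\tau-d(\nu+1)}=CR^{2d-\kappa}.$$

The expected number of nodes in $E$ is thus at most $CR^{2d}$. Put $n=n_0R^2$ with a large fixed integer $n_0$. By Markov's inequality, $E$ contains fewer than $n^d$ nodes with probability at least $7/8$.

**Step 2: the test functions.** Put $a'=a(1+|v|_\infty)$ and $A=a'+1$. For $z\in\Omega_\theta$, all $z_j$ and $t_j$ lie in the closed set

$$\{\zeta\in\mathbb C:|\operatorname{Im}\zeta|\le a'(1+|\operatorname{Re}\zeta|)\}.$$

This set omits $\pm\mathrm iA$, so $|1+\zeta^2/A^2|\ge c(1+|\zeta|)^2$ on it. Fix $j_0\in S$ and define

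$$W(t)=\prod_{j=1}^d\Big(1+\frac{t_j^2}{A^2}\Big),\qquad\chi(z)=\frac{(z_{j_0}-z_{\star,j_0})^4}{(z_{j_0}^2+A^2)^2}.$$

The function $\chi$ is holomorphic and bounded on $\Omega_\theta$ and nonnegative on $\mathbb R^d$. For large $R$ it is at least $1/2$ on $E$.

Let $J\ge1$ be an integer independent of $R$, to be chosen below. Consider

$$e_k(z)=\chi(z)\,t^k\,W(t)^{-Jn},\qquad k\in\{0,\dots,2n\}^d.$$

On $\Omega_\theta$ these functions satisfy $|e_k|\le\exp(C_JR^2)$. Let $\mathcal E_R$ consist of the functions $\exp(-C_JR^2)e_k$. It remains to prove (3.5).

**Step 3: a combination that the rule misses.** Suppose that $E$ contains fewer than $n^d$ nodes. Then some nonzero real polynomial $P(t)$, of degree less than $n$ in each variable, vanishes at all of them. Normalize it so that the absolute values of its coefficients sum to $1$. We obtain

$$F:=\chi P^2W^{-Jn}=\sum_k\alpha_ke_k,\qquad\sum_k|\alpha_k|\le1 .$$

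For real $t$ we have $P(t)^2\le A^{2dn}W(t)^n$. Define $\sigma>0$ by $\exp(2\sigma)=1+\delta^2/A^2$, so that $W\ge\exp(2\sigma)$ on $\mathbb R^d\setminus E$. The nodes in $E$ contribute nothing to $Q(G_0F)$. Since $G_0$ is bounded and $N^{2/\kappa}\le R^2$, (3.1) gives

$$|Q(G_0F)|\le\exp(-2\sigma Jn+C_2R^2), \tag{3.6}$$

with $C_2$ independent of $J$.

Choose $\delta'\in(0,\delta)$ such that $W\le\exp(\sigma)$ on $[-\delta',\delta']^d$. Consider the orthonormal tensor Legendre polynomials on this cube of degree less than $n$ in each variable. Each has absolute coefficient sum at most $\exp(Cn)$. Expanding $P$ in them and applying the Cauchy–Schwarz inequality gives

$$\int_{[-\delta',\delta']^d}P(t)^2\,dt\ge\exp(-Cn).$$

By Assumption 3.3, $G_0p\ge\exp(-CR^2)$ on $E$. Also $F\ge0$ on $\mathbb R^d$ and $dz=R^{\theta\tau}dt$. Hence

$$I(G_0F)\ge\exp(-\sigma Jn-C_3R^2), \tag{3.7}$$

with $C_3$ independent of $J$.

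Now fix $J$ with $\sigma Jn_0\ge C_2+C_3+1$. The bound in (3.6) is then at most half of the bound in (3.7), so $|Q(G_0F)-I(G_0F)|\ge\exp(-CR^2)$. Because $\sum|\alpha_k|\le1$, the same inequality holds with some $e_k$ in place of $F$. This proves (3.5). ∎

**Theorem 3.5.** *Let $\theta\in\{0,1\}$, let $\mu$ and the invertible matrix $L$ be arbitrary, and let Assumption 3.3 hold. Fix $K>0$, $\varepsilon\in(0,1)$ and $z_\star\in\mathbb R^d$. For each $N$, let $\mathcal Q_N$ be a family of at most $N^d$ $K$-stable $t$-rules with $N$ nodes.*

*Then there is $\Xi\in\mathcal A_\theta$, bounded by $1$ on $\Omega_\theta$ and vanishing at $z_\star$ with its first two derivatives, such that $G=G_0(1+\varepsilon\Xi)$ satisfies*

$$\mathbb P\big(|Q(G)-I(G)|\ge\exp(-CN^{2/\kappa})\big)\ge\frac34$$

*for all sufficiently large $N$ and all $Q\in\mathcal Q_N$. The constant $C$ does not depend on $\varepsilon$ or on the families.*

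*Proof.* Let $R$ run over the powers of $2$ above a threshold so large that Lemma 3.4 applies and $\sum_R|\mathcal E_R|\exp(-R^2)\le1$. Put

$$\Xi=\sum_R\exp(-R^2)\sum_{e\in\mathcal E_R}\xi_{R,e}\,e,$$

where the $\xi_{R,e}$ are independent, uniform on $[-1,1]$, and independent of the rules. The series converges uniformly on $\Omega_\theta$, so every realization has the stated analytic properties.

For large $N$, take the power of $2$ with $N^{1/\kappa}\le R<2N^{1/\kappa}$, and fix $Q\in\mathcal Q_N$. Let $\mathcal V$ be the event in (3.5). Condition on a realization of $Q$ in $\mathcal V$, choose a maximizing $e$, and condition on all coefficients except $\xi_{R,e}$. The error $Q(G)-I(G)$ is then affine in $\xi_{R,e}$, with slope of modulus at least $\varepsilon\exp(-(C_1+1)R^2)$. Consequently the event

$$\mathcal B=\mathcal V\cap\{|Q(G)-I(G)|<\exp(-(C_1+2)R^2)\}$$

has joint probability at most $\varepsilon^{-1}\exp(-R^2)$.

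By Markov's inequality, the set of $\xi$ with $\mathbb P(\mathcal B\mid\xi)>1/8$ has probability at most $8\varepsilon^{-1}\exp(-N^{2/\kappa})$. These bounds are summable over $Q\in\mathcal Q_N$ and $N$. By the Borel–Cantelli lemma, almost every $\xi$ satisfies $\mathbb P(\mathcal B\mid\xi)\le1/8$ for all large $N$ and all $Q\in\mathcal Q_N$.

Fix such a $\xi$. Since $\mathbb P(\mathcal V)\ge7/8$, the theorem holds with $C=4(C_1+2)$. ∎

*Remark 3.6.* We may take $\mathcal Q_N$ to be all $N^d$ lattice estimators (2.2). The lower bound then holds even if the generating vector is chosen with full knowledge of $G$.

*Remark 3.7.* Suppose that $G_0$ is log-concave and $z_\star$ is the mode of $G_0p$. Cauchy's estimates bound the first two derivatives of $\Xi$ on $\mathbb R^d$ in terms of $a$ and $d$. For small $\varepsilon$, the function $Gp$ is therefore strongly log-concave. It has the same mode as $G_0p$ and the same log-Hessian there, so $G$ and $G_0$ have the same ODIS and LapIS parameters.

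### 3.4. Attaining the lower bound for a general scale matrix

It remains to treat $\theta=1$ with arbitrary $L$. We use polynomial approximation on a geometrically graded mesh. The following two lemmas are proved in the appendix. The first is a version of Yomdin's Remez inequality for discrete sets [17].

**Lemma 3.8.** *There is an integer $s_0$, depending only on $d$, with the following property. Let $n\ge1$, and divide each side of a box $E$ into $s_0n$ equal parts. If a finite set $Y\subset E$ meets at least half of the resulting sub-boxes, then every real polynomial $P$ of total degree at most $n$ satisfies*

$$\sup_E|P|\le(16d)^n\max_Y|P|.$$

Put $\Lambda=16de$ and fix an integer $J_0>4\Lambda\max(1,1/a)$. For $R=2^m$, split $[-R,R]$ into the interval $[-1,1]$, of level $0$, and the intervals $\pm[2^{k-1},2^k]$, of level $k=1,\dots,m$. Divide each into $J_0$ equal parts, which inherit its level. The products of these parts are the *cells* of $[-R,R]^d$. For a cell $E$, write $q_E=\operatorname{vol}(E)\min_Eq$.

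**Lemma 3.9.** *For $\theta=1$, we have $\sum_Eq_E^{-1}\le CR^{\kappa-2d}$.*

**Theorem 3.10.** *Let $\theta=1$ and $K=\log(16d)$, and let $\mu$ and the invertible matrix $L$ be arbitrary.*

1. *For every large $N$ there is a $K$-stable $t$-rule such that, almost surely,*
$$|Q(G)-I(G)|\le C\|G\|\exp(-cN^{2/\kappa})\quad\text{for all }G\in\mathcal A_1. \tag{3.8}$$
2. *Let $d\ge2$ and $\eta\in(0,1)$. For every large prime $N$ there are $g\in\{1,\dots,N-1\}^d$ and $K$-stable weights on the shifted lattice nodes $Z(u_i)$ such that (3.8) holds with probability at least $1-\eta$. Here the constants also depend on $\eta$.*

*Proof.* Let $D\ge1$ be a large constant. Let $R$ be the largest power of $2$ with $DR^\kappa\le N$, and put $n=R^2$. Divide every cell into sub-boxes as in Lemma 3.8. Call a node set *adequate* if it meets at least half of the sub-boxes of every cell.

**Step 1: weights for an adequate set.** Fix a cell $E$, let $Y$ be the set of its nodes, and put $p_E=\int_Ep$. On polynomials of degree at most $n$, normed by $\max_Y|P|$, the functional $P\mapsto\int_EPp$ has norm at most $(16d)^np_E$ by Lemma 3.8. The Hahn–Banach theorem gives weights with

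$$\sum_{y\in Y}w_yP(y)=\int_EPp\quad(\deg P\le n),\qquad\sum_{y\in Y}|w_y|\le(16d)^np_E.$$

Taking the solution of least Euclidean norm makes the choice measurable. The sum of these rules over all cells is $K$-stable, because $n\le N^{2/\kappa}$.

Let $z^0$ be the center of $E$, and let $k_j$ be the level of its $j$th side. For $z\in E$ and complex $|\zeta|\le\Lambda$,

$$|\zeta(z_j-z_j^0)|<2^{k_j-2}\min(1,a),\qquad1+|z_j^0|\ge2^{k_j-1}.$$

Hence $z^0+\zeta(z-z^0)\in\Omega_1$, and at this point $|G|\le G_R:=\|G\|\exp((2\sqrt dR)^\beta)$.

By Cauchy's estimates in $\zeta$, the Taylor polynomial of $G$ of degree $n$ at $z^0$ has error at most $G_R\Lambda^{-n}$ on $E$. The quadrature error on $E$ is therefore at most

$$p_E\big(1+(16d)^n\big)G_R\Lambda^{-n}\le2p_EG_Re^{-R^2}.$$

Sum this over the cells and add the Gaussian tail outside $[-R,R]^d$. Since $\beta<2$, the total is at most $C\|G\|e^{-cR^2}$, which gives (3.8).

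**Step 2: stratified nodes.** By Lemma 3.9, each sub-box has $q$-probability at least $q_E(s_0n)^{-d}\ge cR^{-\kappa}$. This is at least $1/N$ if $D$ is large. We can thus partition $\mathbb R^d$ into $N$ sets of $q$-probability $1/N$ so that each sub-box contains one of them.

Draw one node from $q$ conditioned on each set, and list the nodes in uniformly random order. Each node then has density $q$, and the node set is adequate. This proves the first assertion.

**Step 3: lattice nodes.** Let $N$ be prime, and first take $g$ uniform on $\{0,\dots,N-1\}^d$. Divide the unit cube into grid cubes of side $1/N$. The point $u_i$ lies in the cube with index $ig+\lfloor N\Delta\rfloor\bmod N$. These indices are uniform and pairwise independent.

Let $E'$ be a sub-box of a cell $E$, and let $E''$ be the concentric box with half its side lengths. Let $U$ be the union of the grid cubes that meet $Z^{-1}(E'')$. We claim that $Z(U)\subset E'$ for large $N$.

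Points of $Z^{-1}(E'')$ are at distance at least $cR^{-\nu}$ from the boundary of the unit cube. Since $1/N\le R^{-\kappa}$, the derivative of $Z$ is $O(R^{\nu+1})$ on $U$. Thus $Z$ varies by $O(R^{\nu+1-\kappa})$ on each grid cube in $U$. This is $o(R^{-2})$, because $\kappa\ge d(\nu+2)>\nu+3$ for $d\ge2$. The sides of $E'$ are at least $cR^{-2}$, which proves the claim.

We also have $\operatorname{vol}(U)\ge\int_{E''}q\ge q_E(2s_0n)^{-d}$. Pairwise independence and Chebyshev's inequality give

$$\mathbb P(E'\text{ contains no node})\le\frac1{N\operatorname{vol}(U)}\le\frac{(2s_0n)^d}{Nq_E}.$$

Apply Markov's inequality to the fraction of empty sub-boxes in each cell, and then use Lemma 3.9. This yields

$$\mathbb P(\text{the nodes are not adequate})\le\frac{2(2s_0n)^d}N\sum_Eq_E^{-1}\le\frac{CR^\kappa}N\le\frac CD .$$

Choose $D$ so that the right side is at most $\eta/2$. For large $N$, at least half of all vectors $g$ have no zero component. One of these therefore has failure probability at most $\eta$ over the shift. Use the weights of Step 1 when the nodes are adequate, and zero weights otherwise. ∎

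**Corollary 3.11.** *Let $\theta\in\{0,1\}$ and $K\ge\max\{\log(16d),\log\sup(p/q)\}$. For all large $N$,*

$$\exp(-CN^{2/\kappa})\le\inf_Q\ \sup_{G\in\mathcal A_\theta,\ \|G\|\le1}\big(\mathbb E|Q(G)-I(G)|^2\big)^{1/2}\le\exp(-cN^{2/\kappa}),$$

*where the infimum is over the $K$-stable $t$-rules with $N$ nodes.*

*Proof.* The upper bound follows from Theorems 3.2 and 3.10. For the lower bound, apply Lemma 3.4 with $G_0=1$ and $R=\lceil N^{1/\kappa}\rceil$. The at most $CR^{2d}$ functions in $\mathcal E_R$ have norm at most $1$, and their mean square errors sum to at least $\frac78\exp(-2C_1R^2)$. ∎

*Remark 3.12.* If a column of $M$ has two nonzero entries, it forms a cover together with at most $d-2$ further columns. Hence $\tau(L)\le d-1$ unless $L$ is diagonal up to the order of its columns.

This gives a strict separation on $\mathcal A_1$ for the unmodified estimator (2.2). With diagonal $L$ it attains $\exp(-cN^{2/(d(\nu+2))})$ for every integrand. If $\tau(L)\le d-1$, some integrand has RMSE at least $\exp(-CN^{2/(d(\nu+2)+1)})$ for all large $N$ and all generating vectors.

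## 4. Examples

### 4.1. Generalized linear mixed model

The Poisson likelihood of [18, Section 4.1] is, up to a constant factor, the Gaussian integral of

$$G_0(z)=\prod_{j=1}^d\frac{\exp\big(y_j(z_j+b_0)-e^{z_j+b_0}\big)}{y_j!},$$

with counts $y_j$ and intercept $b_0$. For $|\operatorname{Im}z_j|<1$ we have $\operatorname{Re}e^{z_j+b_0}>0$. Thus $G_0\in\mathcal A_0$ with $a=1$ and $\beta=3/2$. It is log-concave and satisfies Assumption 3.3.

Theorem 3.2 gives the error $O(\exp(-cN^{2/(d(\nu+3))}))$ for every data set and every $\mu$ and $L$. Theorem 3.5 shows that this exponent is sharp for arbitrarily small perturbations of $G_0$ in $\mathcal A_0$. For the likelihood itself, a diagonal scale gives more.

**Theorem 4.1.** *Let $L$ be diagonal with positive entries, and let $g$ be the first vector of Theorem 3.2. For every shift,*

$$|\hat I_N(G_0)-I(G_0)|\le C\exp\big(-cN^{2/(d(\nu+2))}\big).$$

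*Proof.* The function $G_0$ is entire. Repeat the proof of Lemma 3.1 with $\ell(t)=1+\max(-t,0)$ and $bL_{jj}\le1$.

For $x_j\le0$, the factor $\exp(-e^{z_j+b_0})$ stays bounded during the deformation. This part of the integral obeys (3.3) with $\theta=1$.

For $x_j>0$, the same factor has modulus at most $\exp(-ce^{L_{jj}x_j})$. This part obeys (3.3) with $\theta=0$ and with that additional factor. With $X=1+x_j$,

$$e^{L_{jj}x_j}+HX^{-(\nu+1)}\ge c\big(X^{2(\nu+1)/\nu}+HX^{-(\nu+1)}\big)\ge cH^{2/(\nu+2)}.$$

The last step follows by comparing $X^{\nu+1}$ with $H^{\nu/(\nu+2)}$. Hence $|\hat f(h)|\le C\exp(-c|h|_\infty^{2/(\nu+2)})$, and we conclude as in Theorem 3.2. ∎

### 4.2. Rendleman–Bartter model

We write the bond price of [18, Section 4.2] in terms of the Brownian path $z=(B_1,\dots,B_d)$. Then $\mu_0=0$, $(\Sigma_0)_{ij}=\min(i,j)$, and

$$G_0(z)=\frac1{1+r_0}\prod_{k=1}^d\frac1{1+r_0\exp(-k\sigma^2/2+\sigma z_k)},\qquad r_0,\sigma>0.$$

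Each factor has the form $(1+e^s)^{-1}$, where $s$ is $\sigma z_k$ plus a real constant. If $|\operatorname{Re}s|\ge1$, then $|1+e^s|\ge1-e^{-1}$. Otherwise $\operatorname{Re}z_k$ is bounded. For small $a$ we then have $|\operatorname{Im}s|\le\pi/2$ on $\Omega_1$, and so $|1+e^s|\ge1$. Thus $G_0\in\mathcal A_1$. It is also log-concave and satisfies Assumption 3.3.

The Hessian of $\log G_0$ is diagonal. If $\Sigma$ is the ODIS or the LapIS covariance, then $\Sigma^{-1}$ is therefore tridiagonal with nonzero entries next to the diagonal.

**Theorem 4.2.** *Let $\Sigma$ be either covariance. The optimal error of stable $t$-rules on $\mathcal A_1$, in the sense of Corollary 3.11, is $\exp(-\Theta(N^{2/\kappa}))$ with the following values.*

| Matrix $L$ | $\tau(L)$ | $\kappa$ |
|---|---|---|
| Any invertible diagonal matrix | $d$ | $d(\nu+2)$ |
| Lower Cholesky factor of $\Sigma$ (the standard construction if $\Sigma=\Sigma_0$) | $\lceil d/2\rceil$ | $d(\nu+3)-\lceil d/2\rceil$ |
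| Brownian bridge factor of $\Sigma_0$, with $d\ge4$ a power of $2$ | $d/4+1$ | $d(\nu+3)-d/4-1$ |
| Principal component factor of $\Sigma$ | $1$ | $d(\nu+3)-1$ |

*Proof.* It suffices to compute $\tau(L)$. The diagonal case is immediate.

For the Cholesky factor, $M$ is lower triangular and $M^TM=\Sigma^{-1}$. Solving from the last row upward shows that $M$ is bidiagonal with nonzero subdiagonal. Column $j<d$ covers rows $j$ and $j+1$, and column $d$ covers row $d$. The odd columns thus form a minimum cover.

For the Brownian bridge, one row of $M$ has support $\{d\}$. The others have supports $\{l,(l+r)/2,r\}\setminus\{0\}$, where $[l,r]$ runs over the dyadic subintervals of $[0,d]$ of length at least $2$. The set $\{2\}\cup\{4,8,\dots,d\}$ meets all these supports. Conversely, $\{d\}$ and the supports for $[4i,4i+2]$, $0\le i<d/4$, are pairwise disjoint. Hence $\tau=d/4+1$.

For principal components, the rows of $M$ are eigenvectors of $\Sigma^{-1}$. By the three-term recurrence, an eigenvector with first entry zero would vanish. The first column alone is therefore a cover. ∎

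For $d=8,16,32,\dots$ the four exponents decrease strictly down the table. This reverses the order usually suggested by effective dimension.

It is known that no path construction is best for every integrand [10, 15]. Theorem 4.2 is consistent with that fact, since $\mathcal A_1$ is tied to the path coordinates. Its lower bounds concern the class and, by Theorem 3.5, small perturbations of the bond integrand. We do not claim them for the unperturbed bond price.

## 5. Conclusion

For analytic integrands in fixed dimension, the bound (1.1) can be replaced by a stretched exponential one. The best exponent available to stable linear rules with $t$-distributed nodes is $2/(d(\nu+3)-\theta\tau(L))$. It favors few degrees of freedom, and on the sector class it depends on the zero pattern of $L^{-1}$.

Our constants depend on $d$, $\nu$ and $L$, so the results do not rank proposals at moderate sample sizes. One case also remains open. For the unmodified estimator (2.2) on the sector class with $\tau(L)<d$, we have only located the best exponent between $2/(d(\nu+3))$ and $2/(d(\nu+3)-\tau(L))$.

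## 6. Appendix

**Proof of Lemma 3.8.** By an affine change of variables, assume that $E=[0,1]^d$. We use two published results.

- Wongkew [16]: if $V$ is the real zero set of a nonzero polynomial of degree at most $k$, then the $r$-neighborhood of $V\cap[0,1]^d$ has volume at most $C_d\sum_{j=1}^d(kr)^j$.
- Brudnyi and Ganzburg [1]: if $X\subset[0,1]^d$ has positive volume and $\deg P\le n$, then $\sup_{[0,1]^d}|P|\le(4d/\operatorname{vol}X)^n\sup_X|P|$.

Take any $y>\max_Y|P|$ and put $V=\{P^2=y^2\}$. The sub-boxes have diameter $\sqrt d/(s_0n)$. By the first result, at most a quarter of them meet $V$ if $s_0$ is large in terms of $d$.

At least a quarter of the sub-boxes therefore meet $Y$ and miss $V$. By connectedness, $|P|<y$ on each of these. The second result gives $\sup_E|P|\le(16d)^ny$. Finally, let $y$ decrease to $\max_Y|P|$. ∎

**Proof of Lemma 3.9.** Each level vector $k\in\{0,\dots,m\}^d$ belongs to at most $(2J_0)^d$ cells. Such a cell $E$ has volume at least $c\,2^{\sum_jk_j}$, and on it

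$$|(M(z-\mu))_i|\le C\max_{j:M_{ij}\ne0}2^{k_j}.$$

Put $S_l=\{j:k_j\ge l\}$ and $\Psi(S)=(\nu+1)|\Gamma(S)|-|S|$. Then

$$\log_2q_E^{-1}\le C+(\nu+1)\sum_i\max_{j:M_{ij}\ne0}k_j-\sum_jk_j=C+\sum_{l=1}^m\Psi(S_l).$$

A minimum cover has $\Psi(S)=d(\nu+1)-\tau=\kappa-2d$. For any other cover, $\Psi(S)$ is smaller by at least $1$. If $S$ misses $r\ge1$ rows, adding at most $r$ columns makes it a cover, so $|S|\ge\tau-r$ and $\Psi(S)\le\kappa-2d-\nu r$. Thus every $S$ that is not a minimum cover satisfies

$$\Psi(S)\le\kappa-2d-\min(\nu,1).$$

We now count the vectors $k$ for which exactly $b$ of the sets $S_1,\dots,S_m$ are not minimum covers. The sets are nested, and nested minimum covers coincide. If $b<m$, the other $m-b$ levels therefore form an interval on which $S_l$ is constant. This interval has $b+1$ possible positions. Once it is fixed, each $k_j$ is either below its first level or at least its last level, which leaves $b+2$ values. If $b=m$, there are at most $(b+1)^d$ vectors.

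In both cases the count is at most $(b+2)^{d+1}$. Hence

$$\sum_Eq_E^{-1}\le C\,2^{m(\kappa-2d)}\sum_{b\ge0}(b+2)^{d+1}2^{-b\min(\nu,1)}\le CR^{\kappa-2d}.\qquad∎$$
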